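# Complexity and approximation of robust lot-sizing under non-stationary yield uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Production yield often varies over time, and planners commonly limit the conservatism of robust plans through a budget of uncertainty. The polynomial dynamic program known for robust lot-sizing under yield uncertainty allows neither feature: it requires stationary yield data and a box uncertainty set. This paper studies the same static, uncapacitated, single-item model, with a separate worst case in each period, without these two restrictions. First, under the box set, we show that the problem is NP-hard and we give a fully polynomial-time approximation scheme (FPTAS) for arbitrary data. Second, for arbitrary budgets and yields, we give a deterministic polynomial-time approximation scheme (PTAS), provided that the holding and backorder costs of each period are within a fixed factor of each other. Finally, we show that, unless P = NP, this PTAS can neither be made fully polynomial nor be extended to arbitrary cost ratios. The budgeted problem is strongly NP-hard even when only the demands vary over time.

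*Keywords:* Lot-sizing, Yield uncertainty, Robust optimization, Approximation schemes, Complexity

## 1. Introduction

In agriculture, electronics and remanufacturing, the usable share of a production lot is unknown when the lot is released (Yano & Lee, 1995). Its range changes with the season and the raw materials, and it is unlikely to take its worst value in every period. A robust lot-sizing problem (LSP) should therefore accept non-stationary yields and a budget of uncertainty.

Metzker et al. (2022) formulate such a model as a mixed-integer linear program. Their main algorithmic result is an $O(T^3)$ dynamic program over $T$ periods for one special case: a box uncertainty set, with a constant nominal yield and a constant maximum deviation. They explain why their policy fails for non-stationary yields and for budgeted sets, and they leave the complexity of both cases undetermined.

We treat both cases. Let $R$ be the largest ratio, in either direction, between the holding and backorder costs of the same period. The experiments of Metzker et al. use $R\in\{2,5,10\}$. Our contribution is threefold.

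1. For the box set, we give an FPTAS with no assumption on the data, and we prove NP-hardness.
2. For arbitrary budgets, we give a PTAS for every fixed $R$. This is our main result. Costs, yields and budgets may otherwise vary freely between periods.
3. We prove that the budgeted problem has no FPTAS when $R=1$, and no PTAS when $R$ is unrestricted, unless P = NP.

Table 1 summarizes the results. Its first row contains the case of Metzker et al., for which an elementary argument improves the running time.

**Table 1: Results for the uncapacitated model (nonexistence statements assume P ≠ NP)**

| Uncertainty set | Assumption | Algorithm | Hardness |
|---|---|---|---|
| Box | Constant relative deviation or constant cost ratio | Exact, $O(T^2)$ | – |
| Box | None | FPTAS | NP-hard |
| Budgeted | $R$ fixed | PTAS | Strongly NP-hard, no FPTAS |
| Budgeted | None | – | No 1.36-approximation |

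Section 2 reviews related work. Section 3 states the problem and develops the algorithms. Section 4 presents the hardness results, and Section 5 concludes. Several proofs are given in the appendices.

## 2. Literature Review

Budgeted uncertainty sets are due to Bertsimas & Sim (2004). Bertsimas & Thiele (2006) apply them to uncertain demand and recover a nominal problem with modified demands. Chu et al. (2019) obtain a related reduction for a stationary model with supply uncertainty. In the model of Metzker et al. (2022), the protection term depends on the largest lots produced so far, which is the main source of difficulty. Later work treats distributionally robust yields through mixed-integer programming (Metzker et al., 2024). Guillaume et al. (2020, 2026) give complexity results for budgeted cumulative demands and lead times. We know of no earlier approximation scheme or hardness proof for the uncapacitated yield model.

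Our algorithms borrow several ideas. For the box set, we use regeneration intervals, as do Zangwill (1969) and Metzker et al. (2022). We also use the rounded cost as a state variable, as van Hoesel & Wagelmans (2001) do for capacitated lot-sizing.

For the budgeted set, the protection term is an ordered norm. Geometric rounding and the enumeration of monotone sequences are standard tools for such norms (Aouad & Segev, 2019; Chakrabarty & Swamy, 2019). Chen et al. (2025) obtain a PTAS for minimizing one ordered norm whenever the linear problem is polynomial. That result does not cover our objective, which has a different norm for each prefix of the plan and combines it nonlinearly with the inventory level.

We keep track of these norms with the probabilistic counters of Morris (1978). Ajtai et al. (2022) show that such counters remain accurate against an adversary who sees their state, and we prove the version of this fact that we need. Mean-preserving discretization also appears in stochastic dynamic programming (Fu et al., 2018). We remove the randomness by the method of pessimistic estimators (Raghavan, 1988).

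## 3. Problem statement and proposed robust approaches

### 3.1. Robust model

Each period $t\in\{1,\dots,T\}$ has a setup cost $s_t$, a unit production cost $v_t$, a holding cost $h_t$, a backorder cost $b_t$, a demand $d_t$ and a budget $\Gamma_t\le t$. Its yield has nominal value $\bar\rho_t$ and maximum deviation $\hat\rho_t<\bar\rho_t$. All data are nonnegative rationals. The box set corresponds to $\Gamma_t=t$ for all $t$.

For a lot size $X_t$, we write $x_t=\bar\rho_tX_t$ for its nominal output. Let $c_t=v_t/\bar\rho_t$, and let $\delta_t=\hat\rho_t/\bar\rho_t\in[0,1)$ be the relative deviation. Set $N_t=\sum_{\tau\le t}x_\tau$ and $D_t=\sum_{\tau\le t}d_\tau$, with $N_0=D_0=0$. For a vector $z\ge0$, define

$$\mathrm{Top}_\Gamma(z)=\max\Big\{\sum_\tau z_\tau Z_\tau:0\le Z_\tau\le1,\ \sum_\tau Z_\tau\le\Gamma\Big\}=\int_0^\infty\min\big(\Gamma,\#\{\tau:z_\tau>y\}\big)\,dy.\tag{1}$$

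Both expressions sum the $\lfloor\Gamma\rfloor$ largest entries and the fraction $\Gamma-\lfloor\Gamma\rfloor$ of the next one. The largest possible deviation of the cumulative output in period $t$ is $\Delta_t=\mathrm{Top}_{\Gamma_t}(\delta_1x_1,\dots,\delta_tx_t)$. Model (4)–(6) of Metzker et al. (2022) then minimizes, over plans $x\ge0$,

$$F(x)=\sum_{t=1}^T\Big(s_t\mathbf 1[x_t>0]+c_tx_t+f_t(N_t,\Delta_t)\Big),$$

$$f_t(N,\Delta)=\max\{h_t(N+\Delta-D_t),\ b_t(D_t-N+\Delta)\}.$$

We omit their big-M bound. A lot at that bound covers all demand in every scenario, so truncating a larger lot never increases the cost. We denote the optimal value by OPT.

Let $w_t=\max(h_t,b_t)$. The function $f_t$ is nondecreasing in $\Delta$ and $w_t$-Lipschitz in each argument. We say that an instance has *cost ratio at most* $R\ge1$ if $w_t\le R\min(h_t,b_t)$ for all $t$. In that case, for $\Delta\ge0$,

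$$w_t\big(|N-D_t|+\Delta\big)\le R\,f_t(N,\Delta).\tag{2}$$

For fixed setups, the problem is a linear program of polynomial size. We can therefore compute an integer $B$, polynomial in the input length, such that for some optimal plan every nonzero number among $x_t$, $|N_t-D_m|$ and OPT lies in $[2^{-B},2^B]$. Throughout, $0<\varepsilon\le1$.

### 3.2. Dynamic programming under the box uncertainty set

In this section, $\Delta_t=\sum_{\tau\le t}\delta_\tau x_\tau$. Let $\kappa_t=(b_t-h_t)/(b_t+h_t)\in[-1,1]$, with $\kappa_t=0$ if $t=0$ or $h_t=b_t=0$. With $M_t=N_t-\kappa_t\Delta_t$, we have

$$f_t(N_t,\Delta_t)=h_t(1+\kappa_t)\Delta_t+\max\{h_t(M_t-D_t),\ b_t(D_t-M_t)\}.\tag{3}$$

**Proposition 3.1.** *Under the box set, if $\delta_t$ or $\kappa_t$ is the same in all periods, an optimal plan can be computed with $O(T^2)$ arithmetic operations.*

*Proof.* See Appendix A. □

When both parameters vary, the state has two dimensions. However, it still reduces to one dimension in certain periods.

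**Definition 3.1 (Regeneration period).** Period $t$ is a regeneration period of a plan if $N_t=D_t+\kappa_t\Delta_t$. In particular, period 0 is one.

**Proposition 3.2.** *Under the box set, some optimal plan has at most two positive lots in each interval $(m,n]$ between consecutive regeneration periods, and at most two after the last regeneration period.*

*Proof.* Take an optimal plan $x$ with the fewest positive lots and, subject to this, the most regeneration periods. Suppose that lots $\tau_1<\tau_2<\tau_3$ are positive and that $[\tau_1,\tau_3)$ contains no regeneration period. Choose $\xi\ne0$, supported on these three periods, with $\sum\xi_\tau=\sum\delta_\tau\xi_\tau=0$. Passing to $x+\lambda\xi$ leaves $(N_t,\Delta_t)$ unchanged outside $[\tau_1,\tau_3)$.

Consider the maximal interval of values $\lambda$ around 0 on which the three lots stay positive and $[\tau_1,\tau_3)$ has no regeneration period. This interval is bounded because $\xi$ has entries of both signs. By (3), $F$ is affine on it, and hence constant by optimality. At an endpoint, the cost is no larger, and either a lot vanishes or a regeneration period is added. This contradicts the choice of $x$. □

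**Proposition 3.3.** *Under the box set, a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* For $\gamma\ge0$, say that a state $(N,\Delta)$ in period $n$ has *width at most* $\gamma$ if

$$N+\Delta\le D_n+(1+\kappa_n)\gamma,\qquad N-\Delta\ge D_n-(1-\kappa_n)\gamma.$$

The *reference state* $P(n,\gamma)=(D_n+\kappa_n\gamma,\gamma)$ makes both inequalities tight. Since $|\kappa_n|\le1$, the state $P(n,\gamma')$ has width at most $\gamma$ whenever $\gamma'\le\gamma$. Each $f_t$ is nondecreasing in $N+\Delta$ and nonincreasing in $N-\Delta$, and later lots change these two quantities additively. This gives the following dominance property.

> (D) Any sequence of lots started from a state of width at most $\gamma$ in period $m$ costs no more than it does from $P(m,\gamma)$. It also meets every later width bound that it meets from $P(m,\gamma)$.

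*Recursion.* We try $Q=0$ and every power of two $Q\in[2^{-B},2^{B+1}]$. One trial satisfies $\mathrm{OPT}\le Q\le2\,\mathrm{OPT}$. Set $\mu=\varepsilon Q/(2T)$. We compute values $E(n,k)$ for $0\le k\le\lceil2T/\varepsilon\rceil+T$, starting from $E(0,k)=0$.

For each $m<n$, each $k'\le k$ with $E(m,k')$ finite, and each $S\subseteq(m,n]$ with $|S|\le2$, we solve a linear program. It starts from $P(m,E(m,k'))$, chooses lots in $S$, and minimizes $\gamma\ge0$ subject to two conditions:

- the cost over $(m,n]$, including all setups in $S$, is at most $(k-k')\mu$;
- the state in period $n$ has width at most $\gamma$.

The value $E(n,k)$ is the least $\gamma$ found, or $\infty$ if all these programs are infeasible. We complete each finite entry $E(m,k)$ by the cheapest continuation from $P(m,E(m,k))$ with at most two lots, and we return the best plan obtained.

*Correctness.* By (D) and induction, the lots recorded for $E(n,k)$ cost at most $k\mu$ up to period $n$ and reach width at most $E(n,k)$.

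Conversely, take the plan of Proposition 3.2. Round the cost of each of its regeneration intervals up to a multiple of $\mu$; if $Q=0$, these costs are all zero. Let $k_n\mu$ be the rounded total up to regeneration period $n$, so that $k_n\le2T/\varepsilon+T$. The state of this plan in period $n$ is $P(n,\Delta_n)$. By (D) and induction, $E(n,k_n)\le\Delta_n$. Completing the entry of its last regeneration period gives a cost of at most $\mathrm{OPT}+T\mu\le(1+\varepsilon)\mathrm{OPT}$.

*Running time.* We solve $O(BT^6/\varepsilon^2)$ linear programs. The number $E(m,k')$ enters only their right-hand sides, and does so affinely. A basic solution is thus an affine function of $E(m,k')$ whose coefficients have polynomial length, independently of $E(m,k')$. At most $T$ such functions are composed, so all numbers have polynomial length. □

### 3.3. Dynamic programming under the budgeted uncertainty set

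With a budget, future costs depend on the whole list of past lots. We first discretize the plans, and then compress this list into a random summary with polynomially many values.

Throughout this section, the cost ratio is at most $R$, and

$$\eta=1/\lceil25R/\varepsilon\rceil,\qquad g=1+\eta.$$

#### 3.3.1. Discretization of the production plan

Costs may have very different magnitudes in different periods, so we do not round $N_t$ to a single value. Instead, we carry an interval of attainable values.

A *label* is either 0 or an integer power of $g$ in $[2^{-B},2^{B+1}]$. The *grid* consists of the points $D_m$ and $D_m\pm p$, where $0\le m\le T$ and $p$ is an integer power of $1+\eta/(4T)$ in $[2^{-B-2},2^{B+2}]$. Both sets have size polynomial in the input length and $1/\eta$.

**Definition 3.2 (Schedule).** A schedule $\sigma$ is a sequence $(u_t,J_t)_{t=1}^T$ of labels and nonempty closed intervals with endpoints on the grid, such that, with $J_0=\{0\}$,

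$$J_t\subseteq J_{t-1}+[u_t/g^3,\ u_t].\tag{4}$$

Let $z_t$ be the least power of $g$ that is at least $\delta_tu_t$, with $z_t=0$ if $\delta_tu_t=0$. Put $\Delta_t^\circ=\mathrm{Top}_{\Gamma_t}(z_1,\dots,z_t)$ and $\varphi_t(J,\Delta)=\max_{N\in J}f_t(N,\Delta)$. By convexity, this maximum is attained at an endpoint of $J$. The cost of a schedule is

$$C(\sigma)=\sum_t\Big(s_t\mathbf 1[u_t>0]+c_tu_t+\varphi_t(J_t,\Delta_t^\circ)\Big).$$

**Proposition 3.4.** *From any schedule $\sigma$, one can compute in polynomial time a plan with $F(x)\le C(\sigma)$. Moreover, some schedule $\sigma^*$ satisfies $C(\sigma^*)\le(1+4R\eta)\mathrm{OPT}$.*

*Proof.* See Appendix B. □

#### 3.3.2. A summary of the past lots

For each level $j\in\mathbb Z$, let $n_{jt}=\#\{\tau\le t:z_\tau\ge g^j\}$ and $\omega_j=g^j-g^{j-1}$. By (1),

$$\Delta_t^\circ=\sum_{j\in\mathbb Z}\omega_j\min(\Gamma_t,n_{jt}).\tag{5}$$

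We estimate each count with a Morris counter. Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. Level $j$ has a register $k_{jt}$, initially 0. In period $t$, this register increases by one exactly when

$$z_t\ge g^j\quad\text{and}\quad U_t\le(1+\eta^2)^{-k_{j,t-1}}.$$

The estimate of $n_{jt}$ is $\nu(k_{jt})$, where $\nu(k)=\big((1+\eta^2)^k-1\big)/\eta^2$.

All levels use the *same* $U_t$. As a result,

$$k_{jt}\ge k_{j+1,t}\quad\text{for all }j,t.\tag{6}$$

Indeed, if two adjacent registers are equal and the one at level $j+1$ increases, then so does the one at level $j$. If they differ, a single step cannot reverse their order.

The dynamic program will observe the registers and could try to exploit their errors. The next proposition limits this effect.

**Proposition 3.5.** *Suppose that each $z_t$ is a function of $U_1,\dots,U_{t-1}$. For every fixed $j$, $t$ and $\Gamma\ge0$,*

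$$\mathbb E\,\big|\min(\Gamma,\nu(k_{jt}))-\min(\Gamma,n_{jt})\big|\le4\eta\,\mathbb E\min(\Gamma,n_{jt}).$$

*Proof.* Write $n$ for the current count and $\nu$ for its estimate, and let $\Phi=\sqrt{(\nu-n)^2+\eta^2n^2}$. When a lot is counted, $n$ increases by 1, and $\nu$ increases by $1+\eta^2\nu$ with probability $1/(1+\eta^2\nu)$. The increment of $\nu-n$ thus has conditional mean 0 and variance $\eta^2\nu$. Conditionally on the past, the new value $\Phi_+$ satisfies

$$\mathbb E\,\Phi_+^2=\Phi^2+\eta^2(\nu+2n+1)\le\Phi^2+\eta^2|\nu-n|+3\eta^2n+\eta^2\le(\Phi+2\eta)^2.$$

The last step uses $|\nu-n|\le\Phi$, $\eta n\le\Phi$ and $\eta\le1$. By Jensen's inequality, $\Phi-2\eta n$ is a supermartingale starting at 0.

Stop this process in period $t$, or earlier if the count reaches $\lceil\Gamma\rceil$. The stopped values $(n',\nu')$ satisfy $\mathbb E|\nu'-n'|\le2\eta\,\mathbb En'$.

The error in the statement is at most $|\nu'-n'|$. This is clear if the process was not stopped early. Otherwise, both $n'$ and $n_{jt}$ are at least $\Gamma$, while $\nu(k_{jt})\ge\nu'$, so the error is at most $\max(0,\Gamma-\nu')\le|\nu'-n'|$.

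If $\Gamma\ge1$, then $n'\le2\min(\Gamma,n_{jt})$, which gives the claim. If $\Gamma<1$, then $\nu'=n'$, because the first counted lot is always recorded. □

#### 3.3.3. The dynamic program

**Proposition 3.6 (Main result).** *Consider instances with arbitrary budgets, yields, demands and costs, whose cost ratio is at most $R$. A deterministic algorithm computes a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time*

$$(\lambda T)^{O(\lambda\log\lambda)}\cdot\mathrm{poly}(\text{input length}),\qquad\lambda=\lceil25R/\varepsilon\rceil.$$

*Proof.* **States.** Let $L=\lceil\log_g(T/\eta)\rceil$, and let $K$ be the least integer with $\nu(K)\ge T$. Define the top level $j_t$ by $g^{j_t}=\max_{\tau\le t}z_\tau$, and the window by $\mathcal W_t=\{j:j_t-L<j\le j_t\}$. The window is empty while all $z_\tau$ are zero. The state after period $t$ is

$$\Big(J_t,\ j_t,\ \big(\min(k_{jt},K)\big)_{j\in\mathcal W_t}\Big).$$

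The window only moves upward, and the registers above it are zero. Hence, the next state is determined by the current state, the next pair $(u,J)$ and the next random number. Since $\Gamma_t\le T$, the state also determines

$$\tilde\Delta_t=\sum_{j\in\mathcal W_t}\omega_j\min\big(\Gamma_t,\nu(k_{jt})\big).$$

By (6), the stored registers form a monotone sequence. We have $K\le2\eta^{-2}\ln(T/\eta)+1\le3L/\eta$, so the number of such sequences is at most

$$\binom{L+K}{L}\le\big(e(1+3/\eta)\big)^L=(\lambda T)^{O(\lambda\log\lambda)}.$$

The components $J_t$ and $j_t$ take a number of values that is polynomial in the input length and $\lambda$.

**Recursion.** Consider the following Markov decision process. In period $t$, we choose $(u_t,J_t)$ subject to (4), which is always possible with $u_t=0$ and $J_t=J_{t-1}$. Then $U_t$ is drawn, the state is updated, and we pay

$$s_t\mathbf 1[u_t>0]+c_tu_t+\varphi_t(J_t,\tilde\Delta_t).$$

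Let $\tilde C$ be the total payment. Each $U_t$ matters only through its position among at most $K+1$ intervals with rational endpoints. Backward induction therefore gives a deterministic policy $\pi$ that minimizes $\mathbb E\tilde C$, within the stated time. The payments and the transition probabilities have a common denominator of length polynomial in the input length and $\lambda$. Over $T$ steps, all numbers keep polynomial length.

**Error.** Every run of a policy produces a schedule, whose cost we denote by $C$. Define

$$\Xi=\sum_tw_t\sum_{j\in\mathbb Z}\omega_j\Big|\min(\Gamma_t,n_{jt})-\mathbf 1[j\in\mathcal W_t]\min\big(\Gamma_t,\nu(k_{jt})\big)\Big|.$$

By (5) and the Lipschitz property, $|C-\tilde C|\le\Xi$ on every run. We now bound the inner sum for a fixed $t$.

- Levels above the window contribute nothing.
- Levels below the window contribute at most $g^{j_t-L}\min(\Gamma_t,T)\le\eta g^{j_t}\min(\Gamma_t,1)\le\eta\Delta_t^\circ$.
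- The contribution of the window is at most the sum, over all levels, of $\omega_j$ times the error in Proposition 3.5 with $\Gamma=\Gamma_t$. By (5), its expectation is at most $4\eta\,\mathbb E\Delta_t^\circ$.

Inequality (2) gives $\sum_tw_t\Delta_t^\circ\le RC$. Thus, with $\beta=5R\eta\le\varepsilon/5$, every policy satisfies

$$\mathbb E\,\Xi\le\beta\,\mathbb EC.\tag{7}$$

One policy is to follow the schedule $\sigma^*$ of Proposition 3.4 and ignore the registers. By (7) and the optimality of $\pi$,

$$\mathbb E_\pi\tilde C\le(1+\beta)C(\sigma^*)\le(1+\beta)^2\,\mathrm{OPT}.$$

Applied to $\pi$ itself, (7) gives $\mathbb E_\pi C\le\mathbb E_\pi\tilde C/(1-\beta)$. Using (7) once more, and $\beta\le1/5$, we obtain

$$\mathbb E_\pi[\tilde C+\Xi]\le\frac{\mathbb E_\pi\tilde C}{1-\beta}\le\frac{(1+\beta)^2}{1-\beta}\,\mathrm{OPT}\le(1+4\beta)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.\tag{8}$$

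**Derandomization.** Each term of $\tilde C$ depends on one state and one decision. Each term of $\Xi$ depends on one state and *one* exact count $n_{jt}$. Only polynomially many levels can ever belong to a window. All higher levels have count zero. All lower levels have the same count, so their terms merge into one term per period.

Under $\pi$, the state together with one exact count is a Markov chain with at most $T+1$ times as many states. We can therefore compute, term by term, the conditional expectation of $\tilde C+\Xi$ given any initial part of a run.

For $t=1,\dots,T$, we choose the interval containing $U_t$ so that this conditional expectation does not increase. By (8), the resulting schedule satisfies $C\le\tilde C+\Xi\le(1+\varepsilon)\mathrm{OPT}$. Proposition 3.4 converts it into the required plan. □

## 4. Hardness results and discussions

This section shows that the types of guarantee obtained in Section 3 cannot be improved unless P = NP. We use the NP-hardness of Partition and Vertex Cover (Karp, 1972). We also use the theorem of Dinur & Safra (2005) that approximating Vertex Cover within any factor below $10\sqrt5-21\approx1.3606$ is NP-hard.

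### 4.1. Box uncertainty set

**Proposition 4.1.** *Under the box set, the problem is NP-hard, even if $h_t=b_t$ in all periods but one, where $b_t=3h_t$.*

*Proof.* See Appendix C. □

Thus, when the yields vary, a single period with a different cost ratio separates the polynomial case of Proposition 3.1 from an NP-hard one.

### 4.2. Budgeted uncertainty set

**Proposition 4.2.** *Under the budgeted set, the problem is strongly NP-hard and has no FPTAS unless P = NP. This holds even with stationary yield data, $h_t=b_t=1$, $s_t=4$, $v_t=0$ and a single budget $\Gamma$, that is, $\Gamma_t=\min(t,\Gamma)$.*

*Proof.* See Appendix D. □

**Proposition 4.3.** *If the cost ratio is unrestricted, approximating the budgeted problem within a factor of $1.36$ is NP-hard, even when $\Gamma_t$ is nondecreasing.*

*Proof.* See Appendix E. □

The instances of Proposition 4.2 satisfy all the assumptions of the dynamic program of Metzker et al. (2022) except the box set. The budget alone therefore makes the problem strongly NP-hard. Proposition 4.3 shows that the assumption on $R$ cannot simply be removed from Proposition 3.6.

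## 5. Conclusion

We have extended dynamic programming for the static uncapacitated LSP under yield uncertainty to non-stationary yields and budgeted sets. The box problem is NP-hard and admits an FPTAS. For every fixed cost ratio, the budgeted problem admits a PTAS but, unless P = NP, no FPTAS.

These results are theoretical. The exponent of the PTAS is large, and we have not run computational experiments. The proof of Proposition 4.3 uses extreme cost ratios in both directions, so we leave open whether a PTAS exists when $h_t\le b_t$ and $b_t/h_t$ is unbounded. Capacities and adaptive decisions are further directions for research.

## References

Ajtai, M., Braverman, V., Jayram, T. S., Silwal, S., Sun, A., Woodruff, D. P., & Zhou, S. (2022). The white-box adversarial data stream model. arXiv:2204.09136.

Aouad, A., & Segev, D. (2019). The ordered k-median problem: surrogate models and approximation algorithms. *Mathematical Programming*, 177, 55–83.

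Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research*, 52, 35–53.

Bertsimas, D., & Thiele, A. (2006). A robust optimization approach to inventory theory. *Operations Research*, 54, 150–168.

Chakrabarty, D., & Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC*. arXiv:1811.05022.

Chen, K., Li, J., Rabani, Y., & Zhang, Y. (2025). New results on a general class of minimum norm optimization problems. arXiv:2504.13489.

Chu, J., Huang, K., & Thiele, A. (2019). A robust optimization approach to model supply and demand uncertainties in inventory systems. *Journal of the Operational Research Society*, 70, 1885–1899.

Dinur, I., & Safra, S. (2005). On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162, 439–485.

Fu, H., Li, J., & Xu, P. (2018). A PTAS for a class of stochastic dynamic programs. arXiv:1805.07742.

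Guillaume, R., Kasperski, A., Wróbel, S., & Zieliński, P. (2026). Single-item lot sizing problem under budgeted lead-time uncertainty. arXiv:2606.16423.

Guillaume, R., Kasperski, A., & Zieliński, P. (2020). Robust production planning with budgeted cumulative demand uncertainty. arXiv:2009.05736.

van Hoesel, C. P. M., & Wagelmans, A. P. M. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26, 339–357.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations* (pp. 85–103). Plenum.

Metzker, P., Thevenin, S., Adulyasak, Y., & Dolgui, A. (2022). Robust optimization for lot-sizing problems under yield uncertainty. *Computers & Operations Research*, 149, 106025.

Metzker, P., Thevenin, S., Adulyasak, Y., & Dolgui, A. (2024). Distributionally robust optimization for the multi-period multi-item lot-sizing problems under yield uncertainty. *Les Cahiers du GERAD*, G-2024-12.

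Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM*, 21, 840–842.

Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37, 130–143.

Yano, C. A., & Lee, H. L. (1995). Lot sizing with random yields: A review. *Operations Research*, 43, 311–334.

Zangwill, W. I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system—a network approach. *Management Science*, 15, 506–527.

# Appendices

## Appendix A. Proof of Proposition 3.1

The first term of (3) is linear in $x$, so we move it into the unit production costs. If $\delta_t=\delta$ for all $t$, put $y_t=x_t$. If $\kappa_t=\kappa$ for all $t$, put $y_t=(1-\kappa\delta_t)x_t$. Let $Y_t=\sum_{\tau\le t}y_\tau$. Then $M_t=(1-\kappa_t\delta)Y_t$ in the first case, and $M_t=Y_t$ in the second. In both cases, the objective becomes

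$$\sum_t\big(s_t\mathbf 1[y_t>0]+c'_ty_t+\psi_t(Y_t)\big),$$

where $\psi_t$ is affine on each side of one point $p_t\ge0$.

Take an optimal plan with the fewest lots, and suppose that $Y_t$ takes a value outside $\mathcal P=\{0,p_1,\dots,p_T\}$ on a maximal constant stretch. The cost is locally affine in this value, and hence locally constant. Lower the value until it reaches $\mathcal P$. It cannot meet the preceding value first, since that would remove a lot. Repeating this step gives an optimal plan with all $Y_t\in\mathcal P$.

With $V_0(0)=0$ and $V_0(p)=\infty$ otherwise, the optimum is $\min_{p\in\mathcal P}V_T(p)$, where

$$V_t(p)=\psi_t(p)+\min\Big\{V_{t-1}(p),\ s_t+c'_tp+\min_{p'\in\mathcal P,\ p'\le p}\big(V_{t-1}(p')-c'_tp'\big)\Big\}.$$

After sorting $\mathcal P$, prefix minima evaluate each period in $O(T)$ operations. □

## Appendix B. Proof of Proposition 3.4

Given a schedule, choose any $N_T\in J_T$. Going backward, (4) provides $N_{t-1}\in J_{t-1}$ such that $x_t=N_t-N_{t-1}\in[u_t/g^3,u_t]$. This ends at $N_0=0$ and defines a plan. Since $\delta_tx_t\le z_t$, we have $\Delta_t\le\Delta_t^\circ$, and so $F(x)\le C(\sigma)$.

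For the second claim, let $x$ be the optimal plan used to define $B$. Set $u_t=0$ if $x_t=0$. Otherwise, let $u_t$ be the least power of $g$ that is at least $gx_t$. Then

$$[x_t-\eta x_t/2,\ x_t+\eta x_t/2]\subseteq[u_t/g^3,u_t],\qquad u_t\le g^2x_t,\qquad\Delta_t^\circ\le g^3\Delta_t\le(1+4\eta)\Delta_t.$$

Let $r_t=\min_{0\le m\le T}|N_t-D_m|$. We have $r_0=0$, $r_t\le r_{t-1}+x_t$ and $r_t\le|N_t-D_t|$. Put $a_t=\eta(T-t)/(2T)$, and let $J_t$ be the smallest interval with endpoints on the grid that contains $[N_t-a_tr_t,N_t+a_tr_t]$.

If $r_t=0$, then $J_t=\{N_t\}$. Otherwise, the points $N_t\pm a_tr_t$ lie at a distance between $r_t/2$ and $3r_t/2$ from a point $D_m$ nearest to $N_t$. Rounding them to the grid moves them by at most

$$\frac{\eta}{4T}\cdot\frac{3r_t}{2}\le(a_{t-1}-a_t)r_t.$$

Every point of $J_t$ is thus within $a_{t-1}r_t\le a_{t-1}r_{t-1}+\eta x_t/2$ of $N_t=N_{t-1}+x_t$. This proves (4).

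Finally, (2) gives

$$\varphi_t(J_t,\Delta_t^\circ)\le f_t(N_t,\Delta_t)+w_t\Big(\frac\eta2|N_t-D_t|+4\eta\Delta_t\Big)\le(1+4R\eta)f_t(N_t,\Delta_t).$$

The setup costs are unchanged, and the production costs grow by a factor of at most $g^2\le1+4\eta$. □

## Appendix C. Proof of Proposition 4.1

Let $a_1,\dots,a_n$ be positive integers with sum $2A$, and put $\theta=1/(4A(4n+7))$. We take $v_t=0$, $\bar\rho_t=1/2$ and the following data, for $i=1,\dots,n$.

| Period | $s_t$ | $\delta_t$ | $d_t$ | $(h_t,b_t)$ |
|---|---|---|---|---|
| $2i-1$ | 0 | $\theta a_i$ | 0 | $(0,0)$ |
| $2i$ | $\theta a_i\,(4(n-i+2)+2)$ | 0 | 1 | $(4,4)$ |
| $2n+1$ | 0 | 0 | 0 | $(1,3)$ |
| $2n+2$ | 1 | 0 | $\theta A/2$ | $(4,4)$ |

For $S\subseteq\{1,\dots,n\}$, let $x^S$ produce one unit in period $2i$ for $i\in S$, one unit in period $2i-1$ for $i\notin S$, and $\theta A/2$ units in period $2n+1$. Put $q=\sum_{i\notin S}a_i$.

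An item $i\notin S$ adds $4\theta a_i$ to the cost of each of the $n-i+2$ even periods from $2i$ onward. Period $2n+1$ costs

$$\theta\max\{q+A/2,\ 3(q-A/2)\}=\theta\big(2q-A/2+|q-A|\big).$$

Adding the setup costs, we obtain

$$F(x^S)=\theta\Big(4\sum_i(n-i+2)a_i+\frac{7A}2+|q-A|\Big)<1.$$

An optimal plan $x$ therefore does not produce in period $2n+2$. Let $S=\{i\le n:x_{2i}>0\}$, $I_t=N_t-D_t$ and $E=\sum_{i=1}^{n+1}|I_{2i}|$. For $i\notin S$, we have $x_{2i-1}=1+I_{2i}-I_{2i-2}\ge1-E$. Hence, $\Delta_t(x)\ge\Delta_t(x^S)-2\theta AE$ for all $t$. Moreover, $N_{2n+1}=N_{2n+2}$ differs from its value under $x^S$ by at most $E$. It follows that

$$F(x)-F(x^S)\ge4E-3E-(4n+7)\,2\theta AE\ge0.$$

Thus, OPT is the least value of $F(x^S)$, and it reveals whether $q=A$ is attainable. □

## Appendix D. Proof of Proposition 4.2

**Instance.** Take a graph with vertices $1,\dots,n$, with $m\ge1$ edges and no isolated vertex. Define

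$$W=100m^2,\qquad T=8m+nW,\qquad\delta=\frac1{10T^3},\qquad\Gamma=3m.$$

Let $A_i=10(n+1-i)$ for $0\le i\le n$, and $k_i=1+\sum_{l<i}\deg(l)$ for $1\le i\le n$. We set $\bar\rho_t=1/2$ and $\delta_t=\delta$.

Each edge $e=\{i,j\}$ with $i<j$ gives a block of five periods with demands

$$(A_i,\ 3,\ 2,\ 3+\theta_e,\ A_j),\qquad\theta_e=3W\delta(j-i).$$

The blocks are followed by $3m$ periods with demand $A_0$. For each vertex $i$, we insert $W$ *idle* periods with zero demand just after the $(3m-k_i)$-th of these periods. Note that $A_0\le T$ and $\sum_e\theta_e\le3T^2\delta=0.3/T$.

The objective is $F=G+\delta H$, where

$$G(x)=4\,\#\{t:x_t>0\}+\sum_t|N_t-D_t|,\qquad H(x)=\sum_t\mathrm{Top}_{3m}(x_1,\dots,x_t).$$

The function $H$ is nonnegative and $T$-Lipschitz in the $\ell_1$ norm.

**Setups.** Match production to demand in first-in, first-out order. In $G$, a unit produced in period $\tau$ for period $t$ costs $|t-\tau|$. An unmet unit of period $t$ costs $T+1-t$, and a surplus unit costs at least 1. A plan with support $O$ therefore has

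$$G(x)\ge G_O:=4|O|+\sum_td_t\,\mathrm{dist}(t,O\cup\{T+1\}).$$

Call $O$ *regular* if it consists of all periods with demand at least 10, together with exactly one of the second and fourth periods of each block.

Suppose first that all $\theta_e=0$. Adding to $O$ a missing period with demand at least 10 lowers $G_O$ by at least 6. Once all these periods are present, an idle setup only adds 4, and the blocks are independent. The three middle periods of a block then contribute 9 if exactly the second or exactly the fourth is open. The six other choices contribute 10, 10, 10, 11, 11 and 12. Thus, $G_O=29m$ for regular sets, and $G_O\ge29m+1$ for all others. The latter bound remains valid when $\theta_e\ge0$.

For a regular $O$, every positive demand has a unique nearest point in $O\cup\{T+1\}$, and this point lies in $O$. Let $x^O$ serve each demand from that period. In the block of $e=\{i,j\}$, there are two cases:

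- The second period is open. The lots are $(A_i,\,5,\,A_j+3+\theta_e)$, and the middle periods contribute $9+\theta_e$. We say that $e$ is *assigned to* $j$.
- The fourth period is open. The lots are $(A_i+3,\,5+\theta_e,\,A_j)$, and the middle periods contribute 9. We say that $e$ is *assigned to* $i$.

In any other plan $x$ with support $O$, each misrouted, unmet or surplus unit raises $G$ by at least 1 and adds at most 2 to $\|x-x^O\|_1$. Since $\delta T\le1/2$, we get $F(x)\ge F(x^O)$.

Furthermore, $H(x^O)\le TD_T\le T^3$, so $F(x^O)<29m+1/2$. Every plan with a nonregular support thus exceeds OPT by more than $1/2$.

**Cost of a regular plan.** Let $q_i$ be the number of edges assigned to $i$, and let $S(O)=\{i:q_i>0\}$. This set is a vertex cover, and every vertex cover contains a set of this form.

Deleting the terms $\theta_e$ from the lots changes $H$ by at most $T\sum_e\theta_e\le1$. After this deletion, vertex $i$ owns $\deg(i)$ lots. Exactly $q_i$ of them have size $A_i+3$, and the others have size $A_i$.

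In an idle period of vertex $i$, the $3m$ largest lots are the $3m-k_i$ lots of size $A_0$, all lots of the vertices $l<i$, and one largest lot of $i$. Their sum is a constant plus

$$3\sum_{l<i}q_l+3\min(1,q_i).$$

Any two regular plans, after the deletion, are at $\ell_1$ distance at most $16m$. The $8m$ non-idle periods therefore contribute to $H$ a constant, up to an error of $128m^2$.

The idle periods add to $F$ a constant plus $3W\delta\big(\sum_l(n-l)q_l+|S(O)|\big)$. Assigning $e$ to $j$ rather than to $i$ lowers the term $3W\delta\sum_l(n-l)q_l$ by $\theta_e$. This cancels the extra cost $\theta_e$ in $G$. Consequently, for a computable constant $F_0$,

$$F(x^O)=F_0+3W\delta\big(|S(O)|+\zeta_O\big),\qquad|\zeta_O|\le\frac{128m^2+1}{300m^2}\le0.43.$$

**Conclusion.** A vertex cover of size at most $k$ exists if and only if $\mathrm{OPT}\le F_0+3W\delta(k+1/2)$. All numbers have polynomially bounded numerators over the common denominator $20T^3$, which proves strong NP-hardness.

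If $S(O)$ is not a minimum cover, then $F(x^O)-\mathrm{OPT}\ge0.14\cdot3W\delta>\delta$. Since $\mathrm{OPT}<T$, any $(1+\delta/T)$-approximate plan yields a minimum vertex cover. As $T/\delta$ is polynomially bounded, an FPTAS would imply P = NP. □

## Appendix E. Proof of Proposition 4.3

**Instance.** Take a graph with vertices $1,\dots,n$ and $m\ge1$ edges. Put $\theta_i=(8m)^{i-n-1}$ and $A_i=(n+1-i)/\theta_i$. Note that $m\theta_i<1$ and $\sum_{l<i}\theta_l\le\theta_i/(7m)$. We set $v_t=0$ and $\bar\rho_t=1/2$.

For a large penalty $P$, we use three types of period:

- A *lower* period has $(h_t,b_t)=(0,P)$. It costs nothing exactly when $N_t-\Delta_t\ge D_t$.
- An *upper* period has $(h_t,b_t)=(P,0)$. It costs nothing exactly when $N_t+\Delta_t\le D_t$.
- An *exact* period has $(h_t,b_t)=(P,P)$ and imposes both conditions.

A *closed* period has setup cost $n+1$ and $\delta_t=0$. A plan is *valid* if it uses no closed period and pays no penalty. The horizon starts with the following blocks, in which $\Gamma_t=0$.

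*Vertex $i$.* The first period is lower, with demand $A_i$, a free setup and $\delta_t=\theta_i$. The second is exact, with demand $m$, setup cost 1 and $\delta_t=0$. In a valid plan, the first lot is $A_i+a_i$ with $0\le a_i\le m$, and $a_i=m$ unless the setup of cost 1 is paid.

*Edge $e=\{i,j\}$.* The first period is lower, with demand $A_i$, a free setup and $\delta_t=\theta_i$. The second is closed and upper, with demand 1. The third is exact, with demand $A_j$, a free setup and $\delta_t=\theta_j$. In a valid plan, the two lots are $A_i+y_{ei}$ and $A_j+y_{ej}$, with $y_{ei},y_{ej}\ge0$ and $y_{ei}+y_{ej}=1$.

Let $D^*$ be the total demand of these blocks. We append $n$ closed upper periods. The $i$-th of them has budget $\sum_{l\le i}(\deg(l)+1)$ and cumulative demand

$$D^*+\sum_{l\le i}(\deg(l)+1)(n+1-l)+\theta_i\big(m+\tfrac13\big).$$

Both quantities increase with $i$, so the demands are nonnegative and the budgets are nondecreasing.

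**Valid plans.** The deviations $\delta_tx_t$ of the $\deg(l)+1$ lots associated with vertex $l$ lie in $[n+1-l,\ n+2-l)$. The $i$-th appended budget therefore selects exactly the lots of vertices $1,\dots,i$. The corresponding period pays no penalty if and only if

$$\sum_{l\le i}\theta_l\Big(a_l+\sum_{e\ni l}y_{el}\Big)\le\theta_i\big(m+\tfrac13\big).\tag{E.1}$$

Given a vertex cover, pay the setups of its vertices and set their $a_i$ to 0. For each edge $e$, set $y_{ei}=1$ at one endpoint $i$ in the cover. Every parenthesis on the left of (E.1) is then at most $m$, so the left side is at most $\theta_i(m+1/7)$. This plan is valid, and its cost is the size of the cover.

Conversely, in a valid plan, an unpaid vertex $i$ has $a_i=m$. Then (E.1) forces $y_{ei}\le1/3$ for every edge $e$ at $i$. The paid vertices therefore form a cover.

**Choice of the penalty.** For any fixed set of allowed setups, the least total violation of the period conditions is the value of a linear program of polynomial size. It is thus either 0 or at least $2^{-p}$, for a computable $p$ polynomial in $n+m$. Take $P=(n+1)2^p$.

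A plan of cost at most $n$ then uses no closed period, and its setups also support a valid plan. Its paid vertices form a cover of size at most its cost. For a plan of cost greater than $n$, we take all vertices as the cover.

Hence, OPT equals the minimum size of a vertex cover, and every plan gives a cover no larger than its cost. The claim follows from the theorem of Dinur & Safra (2005). □
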